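# Sharp Approximation Exponents for Gaussian Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restricted Boltzmann machine with $d$ Gaussian visible units and $m$ binary hidden units, conditioned on a cube, approximates every positive density of smoothness $s$ with uniform error $O(m^{-s/d})$ and Kullback-Leibler divergence $O(m^{-2s/d})$. Both bounds are optimal up to powers of $\log\log m$, even with unrestricted weights. If the density has zeros, the exponent stays bounded as the smoothness grows. For infinitely differentiable densities with compact support, the exact exponent in the supremum norm is $\min\{4/(d+1),\,2/(d-1)\}$. It is attained by arranging the hidden units along a branching tree in the space of hyperplanes.

## 1 Introduction

The restricted Boltzmann machine (RBM) with Gaussian visible units and binary hidden units is the usual bottom layer of a deep belief network for real-valued data [FH91, HS06]. Sieber and Gehringer [SG22] ask how fast the approximation error of such networks decays with the number $m$ of hidden units. Like Krause et al. [KFGI13], they use a second hidden layer to suppress all but $m$ of the $2^m$ states of the first. This turns the network into a mixture with $m$ free components.

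For the RBM itself that reduction is unavailable, because its mixture weights are tied to the component means. Its log-density is a shallow neural network in which every neuron is convex and every outer coefficient equals one. The only concave term is a single quadratic. This paper determines what these constraints cost.

**Contributions.**

- For positive densities of Hölder smoothness $s$ on a cube, the optimal exponent is $s/d$ in every $L^q$-norm and $2s/d$ in Kullback-Leibler divergence. If the visible units are not confined to the cube, the Kullback-Leibler exponent is $\min\{2s/d,1\}$.
- For log-densities in Barron's class, the divergence is $O(m^{-1}\log^2m)$ once $m\ge d^7$, with a constant independent of $d$.
- For smooth densities with zeros, the optimal exponent in the supremum norm is $4/(d+1)$ if $d\le3$ and $2/(d-1)$ if $d\ge3$.

**Related works.** The closest work is that of Gu, Yang and Zhou [GYZ22]. They treat the log-density as a shallow network plus a negative quadratic, prove universal approximation, and estimate the number of hidden units for some smooth classes. To our knowledge, optimal exponents were not known. Recent results on binary networks include [RD26, Sm26].

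The rates in [SG22] come from convex approximation of the smoothed target $f\star\varphi_\sigma$. That argument carries a factor $\|\varphi_\sigma\|_{L^q}$, which diverges as $\sigma\to0$ when $q>1$. Nguyen et al. [NNWG25] work out the resulting trade-off. Further results on finite mixtures appear in [KRV10, MWY24, Ng26]. None of them applies to a single RBM.

For shallow networks with free outer coefficients, the rate $m^{-s/d}$ is due to Mhaskar [Mh96] and Petrushev [Pe98], and dimension-free rates are due to Barron [Ba93]. Maiorov and Meir [MM00] obtain lower bounds of order $(m\log m)^{-s/d}$ by counting sign patterns. We use and refine their method.

Several other ideas are borrowed. Groups of hidden units with shared weights and shifted biases appear in [NH10, MCPZ13]. Replacing a density by points of equal mass is classical in potential theory [To94]. Our Radon decomposition is a form of ridgelet analysis [Ca99], and we locate singularities by tame geometry as in [YC04]. The branching construction is inspired by branched microstructures [KM94] and ramified transport [Xi03].

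## 2 Gaussian Restricted Boltzmann Machines

A Gaussian RBM is the Gibbs measure on $\mathbb R^d\times\{0,1\}^m$ with energy
$$\mathcal H(x,h)=\sum_{i=1}^d\frac{(x_i-b_i)^2}{2\sigma_i^2}-2\sum_{j=1}^m h_j(w_j\cdot x+c_j).$$
Sum over $h$ and use $1+e^{2z}=2e^z\cosh z$. The visible density is then proportional to $e^P$, where
$$P(x)=-\sum_{i=1}^d a_ix_i^2+(\text{affine function})+\sum_{j=1}^m\log\cosh(w_j\cdot x+c_j),\qquad a_i=\frac1{2\sigma_i^2}.\tag{1}$$
Let $\mathcal P_m$ be the set of all functions (1). These sets increase with $m$, and $\mathcal P_m+\mathcal P_{m'}=\mathcal P_{m+m'}$. We call each $\log\cosh$ term a *unit*, and $\{w_j\cdot x+c_j=0\}$ its *hyperplane*.

Put $\Omega=[-1,1]^d$. We write $\mathsf{RBM}(m)$ for the densities on $\mathbb R^d$ proportional to $e^P$ with $P\in\mathcal P_m$. We write $\mathsf{RBM}_\Omega(m)$ for the same densities conditioned on $\Omega$. These are the machines whose visible units have state space $[-1,1]$.

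Our upper bounds use a common variance $\sigma_1=\dots=\sigma_d$. Our lower bounds allow arbitrary parameters.

The second derivative of $\log\cosh(Wt)$ is
$$\kappa_W(t)=W^2\operatorname{sech}^2(Wt).$$
It satisfies $\kappa_W(t)\le t^{-2}$ and $\widehat\kappa_W(\xi)=2Wz/\sinh z$, where $z=\pi\xi/(2W)$.

## 3 Main Results

For $s>0$, let $C^s$ be the Hölder space of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$. For $V>0$, let $\mathscr F^s(V)$ be the set of probability densities $f$ on $\Omega$ with $\|\log(2^df)\|_{C^s(\Omega)}\le V$. Throughout, $m\ge16$.

**Theorem 3.1.** *Let $d\ge1$ and $s,V>0$. There are $c,C>0$ such that*
$$c\,(m\log\log m)^{-2s/d}\le\sup_{f\in\mathscr F^s(V)}\ \inf_{p\in\mathsf{RBM}_\Omega(m)}\mathrm{KL}(f\|p)\le C\,m^{-2s/d},$$
$$c\,(m\log\log m)^{-s/d}\le\sup_{f\in\mathscr F^s(V)}\ \inf_{p\in\mathsf{RBM}_\Omega(m)}\|f-p\|_{L^\infty}\le C\,m^{-s/d}.$$
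*The second line also holds in $L^q$ for $1\le q<\infty$, with $\log m$ in place of $\log\log m$.*

In the Kullback-Leibler setting of [SG22], the target has compact support and the model lives on $\mathbb R^d$. For one hidden layer, the order $1/m$ stated there is a barrier.

**Corollary 3.2.** *Under the same assumptions,*
$$c\Big((m\log\log m)^{-2s/d}+\frac1m\Big)\le\sup_{f\in\mathscr F^s(V)}\ \inf_{p\in\mathsf{RBM}(m)}\mathrm{KL}(f\|p)\le C\Big(m^{-2s/d}+\frac{\log^2m}m\Big).$$

Let $\mathscr B(V)$ be the set of densities on $\Omega$ proportional to $e^g$, where
$$g(x)=\int\cos(\xi\cdot x+\varphi)\,\mu(d\xi,d\varphi),\qquad\mu\ge0,\qquad\int(1+|\xi|_1)\,d\mu\le V.$$

**Theorem 3.3.** *There is a constant $C$, depending only on $V$, such that for all $d$, all $m\ge d^7$ and all $f\in\mathscr B(V)$,*
$$\inf_{p\in\mathsf{RBM}_\Omega(m)}\mathrm{KL}(f\|p)\le C\,\frac{\log^2m}{m}.$$

If $s>d/2+1$, then $\mathscr B(V)$ contains $\mathscr F^s(V')$ for some $V'>0$. So by Theorem 3.1, no exponent greater than $1$ holds in all dimensions.

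We now allow zeros. Put
$$\gamma_d=\min\Big\{\frac4{d+1},\frac2{d-1}\Big\},\qquad\text{so that }\gamma_1=2,\quad\gamma_2=\tfrac43,\quad\gamma_3=1.$$
Write $E_m(f)=\inf_{p\in\mathsf{RBM}(m)}\|f-p\|_{L^\infty(\mathbb R^d)}$.

**Theorem 3.4.** *The following hold for every $\eta>0$, with constants depending on $f$ and $\eta$.*

1. *Every compactly supported density $f\in C^s(\mathbb R^d)$ with $s\le2$ satisfies $E_m(f)\le Cm^{-s/d+\eta}$.*
2. *Every density $f\in C_c^\infty(\mathbb R^d)$ satisfies $E_m(f)\le Cm^{-\gamma_d+\eta}$.*
3. *There is a density $f\in C_c^\infty(\mathbb R^d)$, independent of $\eta$ and $m$, with $E_m(f)\ge cm^{-\gamma_d-\eta}$.*

**Remark 3.5.** The two terms in $\gamma_d$ have different causes. Accuracy $n^{-2}$ at a quadratic zero requires resolving the scale $1/n$. This takes about $n^{d-1}$ units pointing in different directions. Their combined curvature is about $n^{d+1}$ and must be offset by the Gaussian term. A Gaussian term of that size can be balanced on the rest of the domain only by $n^{(d+1)/2}$ units or more.

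**Remark 3.6.** With the truncated exponential visible units discussed in [SG22], the quadratic term in (1) is absent and every model density is log-convex. For one hidden layer, the choice of visible distribution therefore decides whether universal approximation holds at all.

## 4 Proofs

Sections 4.1–4.3 prepare the proofs of the first three results, which are given in Section 4.4. The remaining sections prove Theorem 3.4. Constants $c,C$ may change from line to line. Since the errors decrease with $m$, we may assume that $m$ is large.

### 4.1 Chains of Hidden Units

Equally spaced parallel units add up to a parabola, to very high accuracy. Moving them slightly adds a prescribed function of either sign.

**Lemma 4.1.** *Let $\theta\in(0,1]$ and $A,C_0>0$. For large $n$ there are $W\asymp n/\log n$ and $H\asymp n^2/\log n$ with the following property. Let $R\ge0$, and let $\Phi:\mathbb R\to\mathbb R$ have spectrum in $[-n,n]$ and satisfy $\|\Phi\|_\infty\le C_0n^{2-\theta}$. Then there are at most $C(Rn+\log^2n)$ points $t_j$ such that*
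$$U(t)=\sum_j\log\cosh\big(W(t-t_j)\big)-\tfrac12Ht^2$$
*satisfies $|U''-\Phi|\le n^{-A}$ on $[-R,R]$.*

*If $\Phi=0$, then $U$ is even, $U''\le n^{-A}$ on $\mathbb R$, and $U''\le-H/2$ for $|t|\ge R+Cn^{-1}\log^2n$. All constants depend only on $\theta,A,C_0$.*

*Proof.* Take $W=6n/(\theta\log n)$ and
$$\nu_1=\frac1{2W}\sum_{l\ge0}\frac{(-1)^l}{(2l+1)!}\Big(\frac\pi{2W}\Big)^{2l}\Phi^{(2l)}.\tag{2}$$
The formula for $\widehat\kappa_W$ gives $\kappa_W\star\nu_1=\Phi$. By Bernstein's inequality, $\|\nu_1\|_\infty\le(2W)^{-1}e^{\pi n/(2W)}\|\Phi\|_\infty$. Since $\nu_1$ is entire of exponential type $n$, on the strip $|\operatorname{Im}v|\le1/W$ we have
$$|\nu_1(v)|\le(2W)^{-1}e^{3n/W}\|\Phi\|_\infty\le Cn^{1-\theta/2}\log n\le n.$$

For a large constant $b$, put $\nu=(b+1)n+\nu_1$ and $T(v)=\int_0^v\nu$. Define $t_j$ by $T(t_j)=j$ for $j\in\mathbb Z$. Consecutive points are $\asymp1/n$ apart. Poisson summation gives
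$$\sum_{j\in\mathbb Z}\kappa_W(t-t_j)=\sum_{l\in\mathbb Z}\int\kappa_W(t-v)\,e^{2\pi ilT(v)}\,\nu(v)\,dv.$$
The term $l=0$ equals $H+\Phi(t)$, where $H=2(b+1)nW$.

For $l\ne0$, move the contour to $\operatorname{Im}v=\operatorname{sign}(l)/W$. No pole of $\kappa_W$ is crossed. Since $\operatorname{Re}\nu\ge bn$ on the strip, the term is at most
$$CbnWe^{-2\pi|l|bn/W}=CbnW\,n^{-\pi b\theta|l|/3}.$$
For large $b$, these terms sum to at most $n^{-A}/2$.

The points with $|t-t_j|\ge\lambda$ contribute at most $CnWe^{-2W\lambda}$. This is at most $n^{-A}/2$ for $\lambda=Cn^{-1}\log^2n$. Keeping only the points with $|t_j|\le R+\lambda$ gives all the assertions. ∎

One more chain along each axis confines the mass to the cube.

**Lemma 4.2.** *Let $A>0$ and $P\in\mathcal P_m$, and put $\Lambda=\sum_j|w_j|+\sup_\Omega|P|$. If $N\ge C$ and $N^2/\log N\ge C\Lambda$, there is $\beta\in\mathcal P_{CN}$ with $\beta\le1$ such that*
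$$|\beta|\le CN^{-A}\text{ on }\Omega,\qquad\int_{\Omega^c}e^\beta\le C\frac{\log^2N}N,\qquad P+\beta\le-N|x|^2\text{ outside }2\Omega.$$

*Proof.* Apply Lemma 4.1 with $n=N$, $R=1$ and $\Phi=0$. Integrating twice gives
$$U(t)-U(0)\le CN^{-A}-\tfrac H8\big(|t|-1-CN^{-1}\log^2N\big)_+^2.$$
Set $\beta(x)=\sum_i(U(x_i)-U(0))$. All assertions but the last are immediate.

The sum of the units of $P$ is $\Lambda$-Lipschitz. Comparing $P(e_i)$ with $P(-e_i)$ shows that the affine term in (1) has gradient $O(\Lambda)$. Hence $P(x)\le C\Lambda|x|$ outside $2\Omega$, while $\beta(x)\le-cH|x|^2$ there. ∎

### 4.2 Approximation by Ridge Functions

Let $x^{(i)}$ denote $x$ with its $i$th coordinate deleted. For $u\in\mathbb R^{d-1}$ put
$$\ell_{i,u}(x)=x_i+u\cdot x^{(i)},\qquad\mathcal R_ig(u,t)=\int_{\{\ell_{i,u}=t\}}g\,dx^{(i)}.$$
An even partition of unity on the sphere provides $\chi_i\in C_c^\infty((-2,2)^{d-1})$ with $\sum_i\chi_i(\xi^{(i)}/\xi_i)=1$ for $\xi\ne0$. A term is read as zero when $\xi_i=0$. Fix an even $\vartheta\in C_c^\infty((-1,1))$ equal to $1$ on $[-\frac12,\frac12]$. The multiplier
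$$M(\xi)=\sum_i\chi_i(\xi^{(i)}/\xi_i)\,\vartheta(\xi_i)$$
is smooth, has compact support, and equals $1$ near the origin.

For continuous, compactly supported $g$, define $g_n$ by $\widehat{g_n}=M(\cdot/n)\widehat g$. Fourier inversion with the substitution $\xi_i=\zeta$, $\xi^{(i)}=\zeta u$ gives
$$g_n(x)=\sum_{i=1}^d\int\chi_i(u)\,G_i\big(u,\ell_{i,u}(x)\big)\,du,\qquad G_i=(2\pi)^{1-d}|D|^{d-1}\vartheta(D/n)\,\mathcal R_ig.\tag{3}$$
Here functions of $D$ are Fourier multipliers in $t$. If $d=1$, the variable $u$ is absent.

For any $r,R>0$ we also have
$$\sum_{i=1}^d\ \sum_{u\in r\mathbb Z^{d-1},\ |u|_\infty\le R}\ell_{i,u}(x)^2=\text{const}\cdot|x|^2,\tag{4}$$
because the left side is invariant under permutations and sign changes of the coordinates.

**Proposition 4.3.** *If $\|g\|_{C^s(\Omega)}\le V$, there is $P\in\mathcal P_m$ with*
$$|P-g|\le Cm^{-s/d}\text{ on }\Omega,\qquad|P|\le C\text{ on }2\Omega,\qquad\sum_j|w_j|\le\frac{Cm^2}{\log m}.$$

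*Proof.* Extend $g$ to a $C^s$ function supported in $3\Omega$. The kernel of $M$ has integral one and all higher moments zero, so $\|g-g_n\|_\infty\le Cn^{-s}$.

For $x\in2\Omega$, the function
$$u\mapsto G_i(u,\ell_{i,u}(x))=(2\pi)^{-d}\iint|\zeta|^{d-1}\vartheta(\zeta/n)\,g(y)\,e^{\mathrm i\zeta\ell_{i,u}(x-y)}\,dy\,d\zeta$$
is a superposition of exponentials with frequencies in $[-5n,5n]^{d-1}$ and total mass $O(n^d)$. Since $5<2\pi$ and $\widehat\chi_i$ decays rapidly, Poisson summation replaces the integral in (3) by a lattice sum:
$$g(x)=\sum_i\ \sum_{u\in n^{-1}\mathbb Z^{d-1},\ |u|_\infty\le2}G_{i,u}(\ell_{i,u}(x))+O(n^{-s}),\qquad G_{i,u}=n^{1-d}\chi_i(u)\,G_i(u,\cdot).$$

Put $\theta=\min(s,1)$. The kernel of $|\zeta|^{d+1}\vartheta(\zeta)$ has integral zero and is $O((1+|t|)^{-d-2})$. Also, $\mathcal R_ig(u,\cdot)$ is $\theta$-Hölder uniformly in $u$. Hence $\|G_{i,u}''\|_\infty\le Cn^{2-\theta}$.

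Apply Lemma 4.1 to every $G''_{i,u}$, with $R=4d$ and $A=s+d$. Integrate twice and sum. By (4), the quadratic terms add up to a negative multiple of $|x|^2$. We obtain $P\in\mathcal P_{Cn^d}$ with $|P-g|\le Cn^{-s}$ on $2\Omega$ and $|w_j|\le Cn/\log n$. Take $n=cm^{1/d}$. ∎

### 4.3 A Lower Bound on the Variance

An RBM is a mixture of $2^m$ Gaussians. Even so, their standard deviations must be at least of order $1/m$ if the log-density is to have moderate size. For $P$ as in (1), write $a=\sum_ia_i$ and $K_j(x)=|w_j|^2\operatorname{sech}^2(w_j\cdot x+c_j)$.

**Lemma 4.4.** *For every cube $Q$ and every $P\in\mathcal P_m$,*
$$a\le C_Q\,m^2\big(1+\|P\|_{L^1(Q)}\big).$$
*Moreover, for every $\Theta\in C_c^\infty(\mathbb R^d)$,*
$$\sum_j\int K_j\Theta=2a\int\Theta+\int P\,\Delta\Theta.\tag{5}$$

*Proof.* Identity (5) is the weak form of $\Delta P=-2a+\sum_jK_j$.

Choose a segment across $Q$, parallel to $e_i$, on which $\int|P|\le C\|P\|_{L^1(Q)}$. Along it,
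$$P''(t)\le-2a_i+\sum_j(t-t_j)^{-2}$$
for at most $m$ points $t_j$. Divide the segment into $4m$ intervals of length $h$. At least $m$ of them have distance at least $h$ from every $t_j$. Summed over these intervals, the suprema of $\sum_j(t-t_j)^{-2}$ total at most $4mh^{-2}$.

So $P''\le-2a_i+8h^{-2}$ on at least $m/2$ intervals. If $a_i\ge8h^{-2}$, each of them contributes at least $ca_ih^3$ to $\int|P|$. Since $h\asymp1/m$, the bound follows. ∎

We will combine (5) with an elementary estimate. If the hyperplane of unit $j$ passes through $x_0$ and $|w_j|r\ge1$, then
$$\int_{|x-x_0|\le r}K_j\ge c\,|w_j|\,r^{d-1}.\tag{6}$$

### 4.4 Proof of Theorems 3.1 and 3.3 and Corollary 3.2

For positive densities $f,p$ on $\Omega$ and $z=\log(p/f)$, we have $\mathrm{KL}(f\|p)=\int f(e^z-1-z)$. Consequently,
$$\mathrm{KL}\le\|z\|_\infty^2\ \text{ if }\|z\|_\infty\le1,\qquad\quad\int f|z|\le C\big(\sqrt{\mathrm{KL}}+\mathrm{KL}\big).\tag{7}$$

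*Proof of Theorem 3.1.* The upper bounds follow from Proposition 4.3, normalization and (7).

For the lower bounds, fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ that is orthogonal to polynomials of degree at most two and satisfies $|\partial^\alpha\phi|\le C^{|\alpha|+1}(|\alpha|!)^2$. A third derivative of a Gevrey bump function will do. For $l\in\{0,\dots,n-1\}^d$ and signs $\omega_l$, put
$$\phi_l(x)=\phi(4nx-l),\qquad f_\omega=2^{-d}\Big(1+\varepsilon\sum_l\omega_l\phi_l\Big),\qquad\varepsilon=c_0n^{-s}.$$
For small $c_0$, all $f_\omega$ belong to $\mathscr F^s(V)$. We consider $n$ with $Cm\le n^d\le m^2$, and use two counting facts.

- If half of all $\omega$ agree with some member of a set $\Sigma$ in at least three quarters of the coordinates, then $|\Sigma|\ge\frac12e^{n^d/8}$. This follows from Hoeffding's inequality.
- Any $N\ge k$ real polynomials of degree at most $K$ in $k$ variables have at most $(CKN/k)^k$ sign patterns in $\{-1,0,1\}^N$ [Wa68, PR93].

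*Step 1: the $L^q$-norms.* Suppose each $f_\omega$ has an approximant $p_\omega$ with $\|f_\omega-p_\omega\|_{L^1}\le c_1\varepsilon$, where $c_1$ is small. Choose $y$ uniformly from a fixed open set on which $\phi\ge c>0$, and put $x_l=(y+l)/(4n)$. The expected fraction of indices with $\operatorname{sign}(p_\omega(x_l)-2^{-d})\ne\omega_l$ is at most $Cc_1\le1/8$. Hence for some fixed $y$, this fraction is at most $1/4$ for half of all $\omega$.

For this $y$, every model density has the form
$$p(x_l)=z_0\prod_iz_i^{l_i}\,\tilde z_i^{\,l_i^2}\ \prod_j\Big(1+z_{j0}\prod_iz_{ji}^{l_i}\Big).$$
These are polynomials of degree $O(n^2+mn)$ in $O(m)$ variables. The counting facts give $n^d\le Cm\log m$. Taking $n^d$ to be a larger multiple of $m\log m$ yields a contradiction. This proves the lower bound in $L^1$, and hence in every $L^q$.

*Step 2: the divergence and the supremum norm.* By (7), it suffices to show that $n^d\le Cm\log\log m$ whenever each $\omega$ admits $P_\omega\in\mathcal P_m$ with
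$$\|P_\omega-\log f_\omega\|_{L^1(\Omega)}\le c_1\varepsilon.$$
Put $\lambda_l(P)=(4n)^d\int P\phi_l$. Since $\lambda_l(\log f_\omega)=\varepsilon\omega_l\|\phi\|_2^2+O(\varepsilon^2)$, we have $\omega_l\lambda_l(P_\omega)\ge c\varepsilon$ for three quarters of the indices. The functional $\lambda_l$ annihilates quadratics, so
$$\lambda_l(P)=\sum_jF_l(w_j,c_j),\qquad F_l(w,c)=\lambda_l\big(\log\cosh(w\cdot x+c)\big).$$

Fix $A=2s+2$. If $|w\cdot x+c|\ge A\log m$ on $[0,\frac14]^d$, the unit is affine there up to $m^{-2A}$, so $|F_l|\le m^{-A}$. We discard such units.

Lemma 4.4 and (6), with $\Theta\ge0$ supported in $\Omega$ and equal to one on $\frac34\Omega$, show that any unit of $P_\omega$ whose hyperplane meets $\frac12\Omega$ has $|w|\le Cm^2$. All remaining units therefore satisfy
$$|w|\le Cm^2,\qquad|c|\le|w|_1+A\log m.$$

We cover this parameter set by $\mathcal N\le n^d\log^Cm$ charts. On each chart, every $F_l$ will be within $m^{-A}$ of a polynomial of degree at most $K=\lceil C\log m\rceil$ in $d+1$ variables.

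For $|w|_\infty\le1$, use the variables $(w,c)$. Derivatives of order $k\ge1$ are bounded by $C^kk!$, so Taylor expansion on $O(\log m)$ small boxes suffices.

Otherwise write $w\cdot x+c=\pm e^v(\ell_{i,u}(x)-t)$, where $|u|_\infty\le1$ and $|v|,|t|\le C\log m$. For $i=1$, say,
$$F_l=(4n)^d\iint\log\cosh(e^vz)\,\phi_l(z+t-u\cdot y,\,y)\,dz\,dy.$$
The first factor is holomorphic for $|\operatorname{Im}v|<1$, with modulus at most $C(1+|e^vz|)$. Thus derivatives of $F_l$ of order $k$ in the variables $(v,nu,nt)$ are bounded by $m^CC^k(k!)^2$. On boxes of side $c/K$ in these variables, the Taylor remainder of order $K$ is at most $m^C2^{-K}\le m^{-A}$. This gives the required charts.

Now assign each unit to a chart or to the discarded class. The order of the units is irrelevant, so there are only
$$\binom{\mathcal N+m}m\le(e+e\mathcal N/m)^m$$
assignments. For each assignment, the numbers $\lambda_l(P_\omega)$ are within $m^{1-A}=o(\varepsilon)$ of fixed polynomials of degree at most $K$ in $(d+1)m$ variables. The counting facts give
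$$\tfrac12e^{n^d/8}\le(e+e\mathcal N/m)^m\,(CKn^d/m)^{(d+1)m}.$$
Hence $n^d/m\le C\log(n^d/m)+C\log\log m$, which implies $n^d\le Cm\log\log m$. ∎

*Proof of Corollary 3.2.* If $p_\Omega$ denotes $p$ conditioned on $\Omega$, then
$$\mathrm{KL}(f\|p)=\mathrm{KL}(f\|p_\Omega)-\log\int_\Omega p.$$
Proposition 4.3 and Lemma 4.2 with $N=Cm$ give the upper bound. Theorem 3.1 gives the first term of the lower bound.

For the second term, let $f$ be uniform and suppose $\mathrm{KL}(f\|p)=\varepsilon\le c/m$. By (7) and Lemma 4.4, $a\le Cm^2$. Since $\log p+a|x|^2$ is convex,
$$p(x)^2\le C\,p(x-e_1/m)\,p(x+e_1/m).$$
Take three consecutive slabs of width $1/m$ over the face $x_1=1$, the first two inside $\Omega$ and the third outside. By Cauchy–Schwarz, their masses under $p$ satisfy $\mu_2^2\le C\mu_1\mu_3$. The inequality $\int(\sqrt f-\sqrt p)^2\le\varepsilon$ gives $\mu_1\asymp\mu_2\asymp1/m$ and $\mu_3\le\varepsilon$. Thus $\varepsilon\ge c'/m$. ∎

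*Proof of Theorem 3.3.* Here constants depend only on $V$. Take $n=\lfloor cm/\log^2m\rfloor$, so that $n\ge d^6$ for large $m$.

Deleting the frequenc|ies with $|\xi|_1>\sqrt n$ changes $g$ by at most $V/\sqrt n$. Draw $n$ independent samples from the remaining part of $\mu/V$, and let the missing mass produce a zero term. Put
$$\tilde g(x)=\frac Vn\sum_j\cos(\xi_j\cdot x+\varphi_j),\qquad z=\tilde g-g.$$
Hoeffding's lemma gives $\mathbb E(e^z-1-z)\le C/n$ at every point, and $\mathbb E\sum_j|\xi_j|_1\le n$. So some sample has
$$\int f(e^z-1-z)\le C/n,\qquad\sum_j|\xi_j|_1\le3n.$$
The density proportional to $e^{\tilde g}$ then has divergence $\log\int fe^z-\int fz\le C/n$.

Let $\Xi=1+\sum_j|\xi_j|^2\le4n^{3/2}$. By diagonalization, write
$$\Xi I-\sum_j\xi_j\xi_j^\top=\sum_{i=1}^d\xi_i'\xi_i'^\top,\qquad|\xi_i'|_1\le\sqrt{d\,\Xi}.$$
Apply Lemma 4.1 with $\theta=1$ and $A=3$ to each cosine, in the variable $t=\xi_j\cdot x/n$ and with $R=|\xi_j|_1/n$. Apply it in the same way to each $\xi_i'$, with $\Phi=0$.

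The quadratic terms sum to a negative multiple of $|x|^2$. Thus $\tilde g$ is reproduced on $\Omega$, up to $O(n^{-2})$, with at most
$$C\big(n\log^2n+d^{3/2}n^{3/4}\big)\le Cn\log^2n\le m$$
units. For bounded $m$, the uniform density is a limit of model densities and has divergence at most $2V$. ∎

### 4.5 Chains with Tapered Ends

We use the following conventions through the proof of Theorem 3.4(1) and (2). Fix a large integer $L$. Let $B\to\infty$ through powers of two, and put $n=B^L$.

- An error is *negligible* if it is $O(n^{-A})$, where $A$ may be prescribed in advance. Auxiliary integers $J$ are chosen large in terms of $A$ and $L$.
- Multiplicative constants may depend on $f,A,L$. **The exponents in $B^C$ depend only on $d$.**
- A function $\Phi$ is *$(H,r)$-smooth* if $\|\Phi^{(k)}\|_\infty\le C_kHr^{-k}$ for all $k\ge0$.
- $E_\rho$ is the closed $\rho$-neighbourhood of a set $E$ in the maximum norm.

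The next lemma produces a fine detail $\Phi$ with a short chain. It leaves a remainder $\Psi$ that is smoother by a factor $B$.

**Lemma 4.5.** *Let $1/n\le r\le1$, $B^3r^{-2}\le H\le n^{d+4}$ and $\rho=B^3r$. Let $\Phi$ be $(H,r)$-smooth and supported in a compact set $E\subset\mathbb R$. Then there are at most $C\sqrt{BH}\,|E_{2\rho}|$ pairs $(W_j,t_j)$ with $W_j\le\sqrt H$, and an $(H,Br)$-smooth function $\Psi$ supported in $E_{4\rho}$, such that*
$$\sum_j\kappa_{W_j}(\cdot-t_j)-\Phi-\Psi$$
*is uniformly negligible. Moreover, $\Psi-2bH$ is negligible on $E$, where $b>0$ is a constant that depends on $\Phi$ only through its constants $C_k$.*

*Proof.* Put $W_0=\sqrt{H/B}\ge B/r$ and $W_*=1/(Br)$. Choose a $(1,\rho)$-smooth function $0\le\chi\le1$ that equals one on $E_\rho$ and is supported in $E_{2\rho}$. Define the variable slope
$$W(v)=W_0^{\chi(v)}\,W_*^{1-\chi(v)}.$$
Since $\log n\le CB$,
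$$|(\log W)^{(k)}|\le C_k(B^2r)^{-k}\qquad(k\ge1).\tag{8}$$
Thus $W(v)\asymp W(t)$ for $|t-v|\le B^2r$. For other $v$ we have $W(v)|t-v|\ge W_*|t-v|\ge B$. It follows that
$$\int W(v)\,e^{-W(v)|t-v|}\,dv\le C.\tag{9}$$

Let $\nu_1$ be the sum of the first $J$ terms of (2), with $W=W_0$. It is supported in $E$ and is $(BW_0,r)$-smooth. The truncated series inverts convolution with $\kappa_{W_0}$ on polynomials of degree less than $2J$. Taylor's formula therefore gives
$$\kappa_{W_0}\star\nu_1-\Phi=O\big(H(W_0r)^{-2J}\big),$$
which is negligible.

Choose $b$ so that $\nu=bBW+\nu_1\ge BW$. Then $|\nu^{(k)}|\le C_k\nu W^k$. Define $t_j$ by $\int_0^{t_j}\nu=j$, and give the $j$th unit the slope $W(t_j)$.

Fix $t$ and put $F(v)=\kappa_{W(v)}(t-v)$. By (8), $|F^{(k)}(v)|\le C_kW(v)^{k+2}e^{-W(v)|t-v|}$. Hence
$$|(\nu^{-1}\partial_v)^JF|\le CB^{-J}W(v)^2e^{-W(v)|t-v|}.$$
The Euler–Maclaurin formula in the variable $\int_0^v\nu$, together with (9), gives
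$$\sum_{j\in\mathbb Z}F(t_j)=\int F\nu+O(B^{-J}H).$$
Up to a negligible error, the right side is $\Phi(t)+I(t)$, where
$$I(t)=bB\int W(t-z)^3\operatorname{sech}^2\big(W(t-z)\,z\big)\,dz.$$
In this formula, derivatives in $t$ fall only on $W$. By (8) and (9), $I$ is $(H,B^2r)$-smooth. On $E$ it equals $2bH$ up to a negligible error.

Keep only the points $t_j\in E_{2\rho}$. Since $\nu\le CBW_0$, their number is as stated. The discarded units have slope $W_*$ and are at least $c/(BW_*)$ apart. The sum $I_1$ of their kernels is therefore $(BW_*^2,Br)$-smooth, and it is negligible on $E$.

The retained kernels sum to $\Phi+I-I_1$ up to a negligible error. Their sum is negligible outside $E_{3\rho}$, because $W_*\rho=B^2$. Let $\Psi$ be $I-I_1$ multiplied by a $(1,\rho)$-smooth cutoff that equals one on $E_{3\rho}$ and is supported in $E_{4\rho}$. ∎

### 4.6 Singularities of the Radon Transform

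For a smooth density, fine details are needed only near a $(d-1)$-dimensional family of hyperplanes. No assumption on the zero set is required.

We use two published facts. First, the volumes of the bounded fibres of a semialgebraic family form a function definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [CLR00, DM94]. Second, in an o-minimal structure, definable functions of one variable are piecewise $C^J$ for every $J$, and the members of a definable family of subsets of $\mathbb R$ have boundedly many components [vdD98].

**Lemma 4.6.** *Let $f\ge0$ be smooth and supported in $\Omega$. Let $n^{-2}\le\varepsilon\le1$ and $g=\log(1+f/\varepsilon)$. Let $\psi$ be a Schwartz function with all moments zero. Then there is a set $S\subset[-2,2]^{d-1}\times[-2d,2d]$ with*
$$|S_\rho|\le CB^d\rho\,(1+\rho)^{d-1}\qquad(\rho>0)$$
*such that*
$$\int\mathcal R_ig(u,t-z/k)\,\psi(z)\,dz\tag{10}$$
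*is negligible whenever $1\le i\le d$, $1\le k\le n$, $|u|_\infty\le2$ and $(u,t)\notin S_{B/k}$.*

*Proof.* Divide $\Omega$ into cubes $Q$ of side $1/B$. Let $\pi_Q$ be the Taylor polynomial of $f$ of degree $J$ at the centre of $Q$. Up to a negligible error, $g$ is the sum of the functions $g_Q=1_Q\log(1+(\pi_Q)_+/\varepsilon)$.

The function $F(u,t)=\mathcal R_ig_Q(u,t)$ is bounded by $C\log n$. It is the volume of
$$\big\{(x^{(i)},y,z):\ x\in Q,\ \ell_{i,u}(x)=t,\ 1<y<1+\pi_Q(x)/\varepsilon,\ 0<z<1/y\big\}.$$
So $F$ belongs to one fixed definable family, whose parameters are $Q$, $\varepsilon$ and the coefficients of $\pi_Q$.

Call $(u,t)$ regular if, near $t$, the function $F(u,\cdot)$ is $C^{J+1}$ and its derivatives of orders $J$ and $J+1$ have constant signs in $\{-1,0,1\}$. Let $Z$ be the set of non-regular points with $|u|_\infty\le2$. The sets $Z$ form a definable family. Each has finite fibres over $u$, and hence measure zero.

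Thicken $Z$ by $\rho$ in one coordinate at a time. At each step, every line in that direction meets the current set in boundedly many intervals. Each step thus adds volume at most $C\rho(1+\rho)^{d-1}$. The union $S$ of the sets $Z$ over all $Q$ and $i$ satisfies the volume bound.

Suppose that all points $(u,t')$ with $|t'-t|<\rho$ are regular. Then $|\partial_t^JF(u,\cdot)|$ is monotone on this interval, so on one side of $t$ it is at least $|\partial_t^JF(u,t)|$. A finite difference of order $J$ on that side gives
$$|\partial_t^JF(u,t)|\le C\rho^{-J}\log n.$$
For $(u,t)\notin S_{B/k}$, subtract the Taylor polynomial of degree $J-1$ at $t$. The vanishing moments and rapid decay of $\psi$ show that each $Q$ contributes $O(B^{-J}\log n)$ to (10). ∎

### 4.7 Proof of Theorem 3.4

The upper bounds are proved in three steps.

1. Split the regularized log-density into ridge functions at scales $r_l=B^l/n$, for $0\le l\le L$.
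2. Realize each scale by tapered chains. Their smoother remainders can be expressed with fewer directions and passed to the next scale.
3. Count the units. Curvatures add when chains merge, while the cost of a chain grows only like the square root of its curvature.

*Proof of parts 1 and 2.* By dilation, assume that $f$ is supported in $\frac12\Omega$. Put $\delta=B/n$. In part 2, set $\varepsilon=\delta^2$. In part 1, set $\varepsilon=\delta^s$ and convolve $f$ with an even, nonnegative mollifier of width $\delta$. This changes $f$ by $O(\varepsilon)$.

In both cases $|\partial^\alpha f|\le C_\alpha\varepsilon\delta^{-|\alpha|}$ for $|\alpha|\ge2$. Nonnegativity gives
$$|\nabla f|^2\le2f\,\|\nabla^2f\|_\infty\le C(f+\varepsilon)^2\delta^{-2}.$$
So $g=\log(1+f/\varepsilon)$ satisfies $|g|\le C\log n$ and $|\partial^\alpha g|\le C_\alpha\delta^{-|\alpha|}$ for $|\alpha|\ge1$. Since $n\delta=B$, the difference $g-g_n$ is negligible.

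In part 2, take $S$ from Lemma 4.6 with
$$\widehat\psi(\zeta)=|\zeta|^{d+1}\big(\vartheta(\zeta)-\vartheta(2\zeta)\big),$$
add the origin to it, and put $\iota=1$. In part 1, take $S=[-2,2]^{d-1}\times[-2d,2d]$ and $\iota=0$. Then (10) is again negligible outside $S_{B/k}$, by the support of $\mathcal R_ig$. In both cases,
$$|S_{CB^3r}|\le CB^Cr^\iota\qquad(0<r\le1).\tag{11}$$

*Step 1.* Put
$$H_l=B^3n^{d+1}r_l^{d-1},\qquad\Gamma_l=(r_l/B)\,\mathbb Z^{d-1}\cap[-3,3]^{d-1}.$$
A *sum of level $l$* is a function $\sum_i\sum_{u\in\Gamma_l}G_{i,u}\circ\ell_{i,u}$ such that:

- each $G_{i,u}''$ is $(H_l,r_l)$-smooth and supported in $\{t:(u,t)\in S_{CB^2r_l}\}$;
- $G_{i,u}=0$ unless $|u|_\infty\le2+Cr_l/B$.

Write $\simeq$ for equality on $2\Omega$ up to an affine function and a negligible error.

Suppose $G''$ is $(H,r_l)$-smooth with $H\le n^{d+4}$, and $|u|_\infty\le5/2$. Apply tensor-product Lagrange interpolation to $u\mapsto G(\ell_{i,u}(x))$, using $J^{d-1}$ neighbouring nodes of $\Gamma_l$. The error is $O(HB^{-J})$, so
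$$G\circ\ell_{i,u}\simeq\sum_{u'\in\Gamma_l,\ |u'-u|\le Cr_l/B}\lambda(u,u')\,G\circ\ell_{i,u'},\qquad|\lambda(u,u')|\le C.\tag{12}$$

In (3), insert
$$\vartheta(D/n)=\sum_{l<L}\big(\vartheta(r_lD)-\vartheta(r_{l+1}D)\big)+\vartheta(D).$$
For $l<L$, the second derivative in $t$ of the $l$th piece of $G_i$ is a constant multiple of
$$\sum_kk^{d+1}\int\mathcal R_ig(u,t-z/k)\,\psi(z)\,dz,$$
where $k$ runs over the powers of two in $(1/(Br_l),1/r_l]$. This function is $(Bn^{d+1},r_l)$-smooth, and it is negligible outside $S_{B^2r_l}$. Multiply it by the indicator of $S_{2B^2r_l}$, mollified in $t$ at scale $r_l$, and integrate twice.

The last piece has the same smoothness bound with $r_L=1$. It can be cut off in the same way, because only $|t|\le6d$ matters.

Apply (12) and integrate over $u$. Each node collects a set of directions of measure at most $Cr_l^{d-1}$. We obtain
$$g\simeq g^0+\dots+g^L,$$
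where $g^l$ is a sum of level $l$.

*Step 2.* Start with $F_0=g^0$. Suppose $F_l$ is a sum of level $l<L$. Apply Lemma 4.5 to each of its functions $G''_{i,u}$, with $E$ the corresponding section of $S_{CB^2r_l}$. This is allowed because $H_lr_l^2\ge B^3$. Let $U_l$ be the sum of all the resulting units.

Up to $\simeq$, the difference $U_l-F_l$ is a sum of ridge functions whose second derivatives are $(H_l,r_{l+1})$-smooth and supported in sections of $S_{CB^2r_{l+1}}$. Move them to $\Gamma_{l+1}$ by (12). Each new node receives $O(B^{d-1})$ contributions, and $B^{d-1}H_l=H_{l+1}$. Hence
$$U_l\simeq F_l+F_{l+1}',$$
where $F_{l+1}'$ is a sum of level $l+1$. Continue with $F_{l+1}=g^{l+1}-F_{l+1}'$.

At level $L$, apply Lemma 4.5 for every $i$ and every $u\in\Gamma_L$, with the common set $E=[-CB^2,CB^2]$. Its last assertion and (4) give $U_L\simeq F_L+a|x|^2$ with $a>0$. Summing over the levels,
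$$g\simeq U_0+\dots+U_L-a|x|^2.$$
We have added only $O(n^{2d})$ negligible errors. For a sufficiently large $A$, we therefore have a function $P$ of the form (1) with
$$|P-\log(f+\varepsilon)|\le Cn^{-2}\quad\text{on }2\Omega.$$

*Step 3.* By Lemma 4.5 and (11), the number of units at level $l$ is at most
$$CB^C\sqrt{H_l}\;r_l^{1-d}\,r_l^\iota\le CB^C\,n^{(d+1)/2}\,r_l^{\iota-(d-1)/2}.$$
Since $1/n\le r_l\le1$, the total is at most $CB^Cn^d$ in part 1. In part 2 it is at most
$$CB^Cn^{\max\{(d+1)/2,\,d-1\}}=CB^Cn^{2/\gamma_d}.$$

The slopes at level $l$ are $O(\sqrt{H_l})$, so $\sum_j|w_j|\le CB^Cn^{d+1}$. Lemma 4.2 thus applies with $N=B^Cn^{(d+1)/2}$, which preserves both counts.

The function $e^{P+\beta}-f$ is $O(\varepsilon)$ in both $L^\infty(\mathbb R^d)$ and $L^1(\mathbb R^d)$. Normalization therefore keeps the uniform error $O(\varepsilon)$. Finally, $B=n^{1/L}$ with $L$ arbitrary, and consecutive admissible values of $n$ have bounded ratio. Both bounds follow. ∎

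*Proof of part 3.* Choose a density $f\in C_c^\infty(\mathbb R^d)$ which on $\{|x|\le5\}$ is a positive multiple of
$$|x|^2\quad\text{if }d\le2,\qquad\qquad(|x|^2-1)^2\quad\text{if }d\ge3.$$
Put $\varrho=0$ in the first case and $\varrho=1$ in the second.

Suppose that $p=e^P\in\mathsf{RBM}(m)$ satisfies $\|f-p\|_\infty\le\delta^2$, with $\delta$ small. Put $k=c_0/\delta$, where $c_0$ is a small constant. On $X=\{\varrho+1/k\le|x|\le5\}$, the error $z=P-\log f$ satisfies
$$|z(x)|\le C\delta^2(|x|-\varrho)^{-2}.\tag{13}$$
Lemma 4.4, applied to a cube in $\{4\le|x|\le5\}$, gives $a\le Cm^2$.

If $d=1$, convexity of $P+ax^2$ and (13) give
$$-2ak^{-2}\le P(1/k)+P(3/k)-2P(2/k)=2\log\tfrac34+O(c_0^2).$$
Hence $m\ge ck$, which is the claim.

Let $d\ge2$, and fix a small $\tau>0$. We show that $m\ge ck^{2(1-\tau)/\gamma_d}$. We may assume $m\le k^d$.

Apply (5) with $\Theta\ge0$ equal to one for $|x|\le9/2$ and supported in $\{|x|\le5\}$. By (6), every unit whose hyperplane meets $\{|x|\le4\}$ has $|w_j|\le Cm^2$. For the other units use $\kappa_W(t)\le t^{-2}$. Thus $K_j\le Cm^4$ on $\{|x|\le3\}$ for every $j$, and each unit differs there from an affine function by $O(m^4)$.

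*Test functions.* Let $\phi\ge0$ be smooth, equal to one on $[0,1]$, and zero on $[2,\infty)$. For a unit vector $u$, put
$$\psi_u(x)=\psi\big(k(u\cdot x-\varrho)\big)\,\phi\big(|x-(u\cdot x)u|\big).$$
Here $\psi=\psi_0^{(J)}$, where $J=J(d,\tau)$ is large and $\psi_0$ is smooth and supported in $[-2,2]$. Thus $\psi_u$ is orthogonal to quadratics. We choose $\psi$ so that $\psi_u$ is supported in $X$ and
$$\Big|\int\psi_u\log f\Big|\ge ck^{-\alpha},\qquad\alpha=\begin{cases}2,&d=2,\\(d+1)/2,&d\ge3.\end{cases}\tag{14}$$

For $d=2$, the integral $\int\log(t^2+y^2)\,\phi(|y|)\,dy$ equals $2\pi|t|$ plus a smooth function of $t$. Take $\psi$ supported in $\{1\le|t|\le2\}$, orthogonal to polynomials of degree less than $J$ but not to $|t|$. This gives (14).

For $d\ge3$, take a nonzero $\psi_0\ge0$ supported in $[1,2]$. Put $I(v)=\int_{\mathbb R^{d-1}}\log(v+|y|^2)\,\phi(|y|)\,dy$. As $v\downarrow0$,
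$$(-1)^{J-1}I^{(J)}(v)=(J-1)!\int(v+|y|^2)^{-J}\phi(|y|)\,dy\asymp v^{(d-1)/2-J},$$
and the lower derivatives are of smaller order. So for $t>1$ close to $1$, the function $\partial_t^J[I(t^2-1)]$ has constant sign and size $(t-1)^{(d-1)/2-J}$. Integrating by parts $J$ times gives (14).

*Almost orthogonality.* Suppose a unit vector $v$ makes an angle $\theta\in(0,\pi)$ with $u$. There is a vector $e$ with $e\cdot v=0$, $e\cdot u=1$ and $|e|=1/\sin\theta$. Integration by parts along $e$ gives
$$\Big|\int G(v\cdot x)\,\psi_u(x)\,dx\Big|\le Ck^{-1}(1+k\sin\theta)^{-J}\sup_{|t|\le3}|G(t)|.\tag{15}$$
The bound remains true with an extra factor in the integrand whose derivatives up to order $J$ are bounded.

Let $\mathcal U$ be a $1/k$-separated set of $\asymp k^{d-1}$ directions in a small fixed spherical cap. By (15) and Schur's test, the Gram matrix of $(\psi_u)_{u\in\mathcal U}$ has norm $O(1/k)$. Together with (13), this gives
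$$\sum_{u\in\mathcal U}\Big|\int z\psi_u\Big|^2\le\frac Ck\,\|z\|_{L^2(X)}^2\le Cc_0^4\,k^{d-1-2\alpha}.$$
Choose $c_0$ small. Then (14) shows that
$$\Big|\int P\psi_u\Big|\ge ck^{-\alpha}\quad\text{for at least half of all }u\in\mathcal U.\tag{16}$$

*Counting units.* Say that unit $j$ *serves* $u$ if all of the following hold:

- $|w_j|\ge k^{1-\tau}$;
- the angle $\theta$ between $w_j$ and $u$ satisfies $\sin\theta\le k^{\tau-1}$;
- its hyperplane comes within $k^{\tau-1}$ of $\{|x|\le3,\ |u\cdot x-\varrho|\le2/k\}$.

If the second condition fails, (15) bounds the contribution of the unit to $\int P\psi_u$ by $Cm^4k^{-\tau J}$. If the first or third fails, integrate by parts along $u$ and use
$$|\partial_t^J\log\cosh(Wt)|\le C\min(W,1/|t|)^J.$$
The contribution is then $O(k^{-\tau J})$.

For large $J$ we have $m^5k^{-\tau J}=o(k^{-\alpha})$. So each direction in (16) is served by some unit. One unit serves $O(k^{\tau(d-1)})$ directions. There are therefore at least $ck^{(d-1)(1-\tau)}$ serving units, which proves the claim for $d\ge3$.

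*The case $d=2$.* Every serving line passes within $Ck^{\tau-1}$ of the origin. Let $R$ be a larger constant multiple of $k^{\tau-1}$. Apply (5) with $\Theta(x)=\phi(|x|/R)$.

By (6), each serving unit contributes at least $c$ to the left side. On the support of $\Delta\Theta$, (13) gives $P=2\log R+O(1)$, so $\int P\Delta\Theta=O(1)$. Hence $aR^2\ge ck^{1-\tau}$, and
$$Cm^2\ge a\ge ck^{3(1-\tau)}.$$
This is the claim for $d=2$.

In every dimension we have shown $\delta^2\ge cm^{-\gamma_d/(1-\tau)}$. Since $\tau$ is arbitrary, part 3 follows. ∎

## 5 Conclusion

For positive densities, a single Gaussian RBM attains the exponent $s/d$ at every smoothness, although its neurons are convex and have no adjustable outer coefficients. At zeros of the target the exponent saturates. For $C^\infty$ densities its exact value in the supremum norm is $\min\{4/(d+1),2/(d-1)\}$.

Some questions remain open. Theorem 3.1 leaves a gap of a power of $\log\log m$, and of $\log m$ for finite $q$. For densities with zeros, $d\ge2$ and $2<s<\infty$, our results only place the exponent between $2/d$ and $\gamma_d$. We have also not determined the saturation exponent in Kullback-Leibler divergence.
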